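# Few Actions Suffice to Steer Several Steep FTRL Learners in Gaussian Random Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A player who faces follow-the-regularized-leader (FTRL) learners can use its own strategy as a control input. To steer one learner with $n$ actions between arbitrary fully mixed strategies, it needs at least $n$ actions. For several learners, the existing sufficient conditions ask for a strategy that neutralizes all of them, or for a periodic drift. We show that interaction among the learners typically makes steering much easier.

Consider $N\ge2$ continuous-time FTRL learners with $n\ge 2$ actions each, fixed steep analytic regularizers, and independent standard Gaussian payoffs. Let the controller have $m\ge C_0\min\{N,n\}\log^2(Nn)$ actions, where $C_0$ is an absolute constant. Then, with probability at least $1-e^{-m/200}$, it can steer the learners exactly, in finite time, from every fully mixed profile to every other. In this model, $O(\log^2N)$ actions therefore suffice for $N$ binary learners, and $O(\log^2n)$ actions suffice for two learners with $n$ actions.

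## I. Introduction

An FTRL learner responds only to the cumulative payoffs of its own actions. Any other player affects those payoffs, so a player who knows the game and the learning rules can try to lead the learners to a profile of its choice.

Zhang, Du and Dong [1] posed this as a controllability problem. They proved that a single learner can be steered exactly when the controller can push its payoff differences in every direction. For several learners they gave two sufficient conditions. Besides a Lie rank condition, the first requires one strategy that makes every learner indifferent at every state. The second requires every trajectory to be periodic when the controller plays uniformly.

These results leave open whether steerability is a property of specially designed games or of typical ones. The single-learner case suggests the former. Under Gaussian payoffs, a player with $n$ actions can steer an opponent with $n$ actions with probability only $2^{1-n}$. Further learners enlarge the state space and create a drift, but they add no inputs.

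We prove that the answer reverses once there is a second learner. Our model has independent Gaussian payoffs and steep analytic regularizers, and it includes the replicator dynamics. In it, $O(\min\{N,n\}\log^2(Nn))$ actions control all $N(n-1)$ state variables with high probability (Theorem 1). The conclusion holds for all interior initial states and targets simultaneously. In particular, for a fixed number of players that is at least three, with equally many actions each, every player can steer all the others with probability tending to one as the action sets grow.

The mechanism is that the learners act as additional inputs. Suppose the controller can steer a small subgame. It can then choose among the profiles of that subgame, and different profiles give different payoffs to the actions outside it. This supplies enough directions to steer a larger subgame. Much of the proof is devoted to starting this process from an arbitrary state.

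The argument has three parts. We first reduce the problem to a piecewise linear system that does not involve the regularizers (Theorem 2). We then control that system when there are few learners (Theorem 3) and when there are many (Theorem 4).

## II. Related Works

### A. Strategizing Against Learners

Deng, Schneider and Sivan [2] describe optimal play against one mean-based learner by a piecewise linear control problem on cumulative payoffs. The leader system below is a multi-learner version of those dynamics. Later work treats unknown payoffs [3], computational hardness [4] and steering by payments [5]. These papers aim at a payoff or an equilibrium, whereas we ask for every interior state in an unmodified game.

### B. Random Games

Johnston, Savery, Scott and Tarbush [6], [7] study connectivity of best-response graphs in large random games. Section VI-D shares with [6] the idea of a large connected set of good profiles. Graph connectivity alone does not settle our problem, because the controller cannot choose which learner moves next. That depends on the accumulated scores.

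### C. Game Dynamics and Geometric Control

Lie-algebraic conditions for replicator control appear in [8] and were developed for FTRL in [1]. The relation between regularized learning and fictitious play is studied in [9], [10]. Volume preservation in score space is used in [11], [12], and our descent to a minimal face follows an idea from [12]. Nondegenerate noise drives FTRL learners near pure strategies [13]. Lemma 2 is a counterpart with few inputs, and its dimension count follows Lobry's method [14].

## III. Notation

Fix $N,n\ge2$. A *profile* is an element of $[n]^N$. Two profiles are adjacent if they differ in exactly one coordinate, and connectedness and distance refer to this graph. A *face* is a product $I=I_1\times\dots\times I_N$ of nonempty subsets of $[n]$.

Vectors in $\mathbb R^{Nn}$ have one block per learner. Let $H_I$ be the space of vectors whose $i$th block is supported on $I_i$ and sums to zero, and let $P_I$ be the orthogonal projection onto it. The dimension of $I$ is $\dim H_I$. For the full face we write $H$ and $P_H$. If $J\subset I$, then $H_J\subset H_I$, and we put $H_{I/J}=H_I\cap H_J^\perp$.

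For a set $T$ of learners, $\pi_T$ keeps the blocks in $T$ and sets the others to zero. The Euclidean norm is $\|\cdot\|$, and $\Delta_n\subset\mathbb R^n$ is the probability simplex.

## IV. Preliminaries

### A. Random Finite Games

Learner $i$ receives $r_i(s,c)$ when the learners play $s$ and the controller plays $c\in[m]$. In a *Gaussian game* these numbers are independent standard normal variables. We assume throughout that they are distinct.

Let $A(s)\in\mathbb R^{Nn\times m}$ have entry $r_i((a,s_{-i}),c)$ in row $(i,a)$ and column $c$, and let $A(x)$ be its multilinear extension to mixed profiles. Block $i$ of $A(s)$ depends only on $s_{-i}$. In a Gaussian game, the matrices $A(s)$ at distinct, pairwise nonadjacent profiles are therefore independent standard Gaussian matrices.

### B. Continuous-Time FTRL

When the controller plays $u\in\Delta_m$, the learners follow
$$
\dot y=A(x)u,\qquad x_i=\operatorname*{argmax}_{x_i'\in\Delta_n}\{\langle x_i',y_i\rangle-h_i(x_i')\}.
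$$

**Assumption 1.** Each $h_i$ is continuous and strictly convex on $\Delta_n$. On the relative interior of each face of $\Delta_n$, it is real analytic with positive definite Hessian along that face. It is also *steep*: for every $y_i$, the maximizer over any face lies in the relative interior of that face.

The entropic and Tsallis regularizers, $\sum_a x_a\log x_a$ and $-\sum_a x_a^\alpha$ with $0<\alpha<1$, satisfy the assumption, as do their positive multiples. Learners may use different regularizers.

### C. Geometric Control

**Proposition 1 (Krener; Chow–Rashevskii; see [15]).** Suppose a family of smooth vector fields is bracket generating at $z$. Every neighborhood of $z$ contains a nonempty open set attainable from $z$ by forward flows. If backward flows are also allowed, the attainable set is a neighborhood of $z$.

### D. Random Cones

**Proposition 2 (Wendel [16]).** The probability that $k$ independent centered isotropic Gaussian vectors in $\mathbb R^r$ lie in a closed half-space through the origin is $2^{1-k}\sum_{l<r}\binom{k-1}{l}$.

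The next lemma is a variant of Gordon's escape theorem [17], proved by the standard symmetrization argument used in [18].

**Lemma 1.** In a Gaussian game, let $S$ be a set of pairwise nonadjacent profiles. Let $\mathcal P$ be a deterministic set of families $(p_s)_{s\in S}$ in $\mathbb R^{Nn}$ with $\sum_s\|p_s\|=1$. Define its *width* as $\mathbb E\sup_{p\in\mathcal P}\sum_s\langle g_s,p_s\rangle$, where the $g_s$ are independent standard Gaussian vectors. If the width is at most $\sqrt m/10$, then with probability at least $1-e^{-m/60}$ no $p\in\mathcal P$ satisfies $A(s)^\top p_s\le0$ for all $s\in S$.

*Proof.* Put $F(p)=\sum_{s,c}\max\{\langle A(s)e_c,p_s\rangle,0\}$, so that $\mathbb EF(p)=m/\sqrt{2\pi}$. Symmetrization and contraction [19, Ch. 11] bound $\mathbb E\sup_p(\mathbb EF(p)-F(p))$ by $2\sqrt m$ times the width. Hence $\mathbb E\inf_pF\ge0.19m$. The infimum is a $\sqrt m$-Lipschitz function of the matrix entries. By Gaussian concentration [19, Ch. 5], it vanishes with probability at most $e^{-0.19^2m/2}\le e^{-m/60}$. ∎

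To estimate widths, we use that the largest absolute value among $k$ standard normal variables has mean at most $\sqrt{2\log(2k)}$.

## V. Problem Formulation

### A. Faces and Score Gaps

Restricting the learners to a face $I$ gives a choice map $Q_I$. By Assumption 1 and the inverse function theorem, it is an analytic diffeomorphism from $H_I$ onto the mixed profiles with support $I$. Define
$$
\Sigma_I:\qquad \dot z=P_IA(Q_I(z))u,\qquad z\in H_I .
$$
For the full face this is the projected dual system of [1], which we denote by $\Sigma$. Replacing $A$ by $-A$ reverses time. Our controls will be *words*: finite, possibly empty, sequences of pure controller actions with positive durations.

For $z\in H_I$, the *gap* of $a\in I_i$ is $\max_{b\in I_i}z_{ib}-z_{ia}$. Actions outside $I$ have gap $\infty$. The *size* $|z|$ is the largest finite gap, and it is a norm on $H_I$. The *depth* $\delta(z)$ is the minimum over learners of their second smallest gap. Comparing the maximizer with an action of gap zero gives, for $x=Q_I(z)$ and $a\in I_i$,
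$$
x_{ia}\cdot\operatorname{gap}_{ia}\le\max h_i-\min h_i. \tag{1}
$$

Let $\overline H$ be the compact space of gap vectors in $[0,\infty]^{Nn}$ with a zero in every block. It is the disjoint union of the spaces $H_I$, and depth is continuous on it.

Suppose $z^\nu\in H$ converges to $z\in H_I$ in $\overline H$. By (1), every limit of the corresponding strategies is supported on $I$. Passing to the limit in the optimality inequality identifies it as $Q_I(z)$. Velocities are bounded, so Arzelà–Ascoli and uniqueness for $\Sigma_I$ show that the trajectories from $z^\nu$ under a fixed word converge to the trajectory from $z$.

### B. The Leader System

For $J\subset I$, let $O^I_J$ be the set of $z\in H_I$ whose actions of gap zero are exactly those of $J$. It is an open convex cone in $H_{I/J}$. When $J$ is a single profile $s$, we call $O^I_s$ a *chamber* and its points *regular*. We omit the superscript for the full face. The *leader system* in $I$ is
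$$
\dot z=P_IA(s)u\qquad\text{for } z\in O^I_s .
$$

A *regular path* is a continuous solution for a word that lies in chambers except at finitely many times. At each such time, exactly one learner has a tie for the top score, between exactly two actions. These times must differ from the initial, final and switching times of the word. A learner's payoff vector does not depend on its own action, so the path crosses each tie transversally and that learner changes its action.

The *itinerary* of a path is its sequence of pairs (profile, controller action). Its *yield* is $\int A(s(t))u(t)\,dt\in\mathbb R^{Nn}$, and the same integral up to time $t$ is its *running yield*. Let $R(z)$ be the set of endpoints of regular paths from $z$. We will use the following properties repeatedly.

- **(P1)** Regular paths can be concatenated and scaled by positive factors. Their reversals are regular paths for $-A$.

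- **(P2)** Small changes of the initial state and durations preserve the itinerary. For a fixed itinerary, the endpoint and yield are linear in these data. A crossing of the wall $\{\gamma=0\}$, with velocities $v^-$ before and $v^+$ after, acts on variations by
$$v\mapsto v+\frac{\gamma(v)}{\gamma(v^-)}(v^+-v^-).$$
Since $\gamma(v^+)=\gamma(v^-)$, this is a shear of determinant one.

- **(P3)** The endpoint variations caused by changing durations form a subspace $E$. It is built from $\{0\}$ by adding each velocity and applying each shear, in the order of the itinerary. The path has *full rank* if $E=H_I$. In that case every state near its start is joined to every state near its end, with durations affine in the two states. Full rank is preserved by reversal and by extending the path.

- **(P4)** A segment in $O^I_s$ with displacement $P_IA(s)\mu$, where $\mu\ge0$, can be replaced by a fine zigzag. The zigzag is a regular path with the same endpoints and yield $A(s)\mu$.

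- **(P5)** Let $J\subset I$ and $z\in H_I$. A regular path in $J$ from $P_Jz$, with running yield $Y(t)$, *lifts* to the regular path $z+P_IY(t)$ in $I$, provided the actions outside $J$ keep positive gaps.

## VI. Main Results

**Theorem 1 (Controllability of Gaussian games).** There is an absolute constant $C_0$ with the following property. Let $N,n\ge2$, fix regularizers satisfying Assumption 1, and draw a Gaussian game with
$$
m\ge C_0\min\{N,n\}\log^2(Nn).
$$
With probability at least $1-e^{-m/200}$, every fully mixed profile of the learners can be steered exactly to every other by a word.

### A. Reduction to the Leader System

We begin with a deterministic criterion.

**Theorem 2.** Let Assumption 1 hold and let the payoffs be distinct. Suppose that the following conditions hold for both $A$ and $-A$.

1. From every state of $\Sigma$, words reach states of arbitrarily large depth.
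2. For every regular state $z$ of every face of positive dimension, $R(z)$ contains states of arbitrarily large depth.
3. Every regular state of $H$ is joined to every regular state of $H$ by a regular path of full rank.

Then every state of $\Sigma$ can be steered to every other by a word.

*Proof.* *Step 1: Approximation at large scales.* Let $z^\nu\in H$ and $L_\nu\to\infty$, with $z^\nu/L_\nu\to z\in H_I$ in $\overline H$. Suppose a word with duration vector $t$ gives a regular path from $z$, and let $t^\nu\to t$. Run $\Sigma$ from $z^\nu$ with durations $L_\nu t^\nu$, and divide space and time by $L_\nu$.

The projections of these curves to $H_I$ are uniformly Lipschitz. By (1), any limit obeys the leader system while it is in a chamber. Near a tie involving only learner $i$, the other learners' strategies still converge to pure actions. Thus block $i$ keeps its velocity and the limit crosses the tie at once. The limit is therefore the regular path.

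*Step 2: Making all gaps comparable.* There is $K$ such that any state of $\Sigma$ of depth $\delta\ge K$ can at least double its depth within time $K\delta$. Otherwise, take counterexamples for $K\to\infty$ and normalize them to depth one. A subsequence converges to a regular state in a face of positive dimension. Condition 2 gives a word that at least triples its depth, contradicting Step 1.

Use Condition 1 to reach a state $z_0$ of depth at least $K$, and then double repeatedly. The time needed to reach the $k$th state $z_k$ is at most $K\delta(z_k)$. Hence $|z_k|\le|z_0|+O(\delta(z_k))$. So there is $\epsilon>0$ such that every state can reach
$$
\Omega_L=\{z\in H:\ |z|\ge L,\ \delta(z)\ge\epsilon|z|\}
$$
for every $L$. Applying this to $-A$, and decreasing $\epsilon$ if necessary, shows that every state can also be reached from $\Omega_L$.

*Step 3: Exact steering in $\Omega_L$.* Consider a full-rank regular path from $z$ to $z'$. By Step 1, the rescaled endpoint maps of $\Sigma$ converge to its endpoint map, locally uniformly in the initial state and durations. Restrict the durations to a ball of dimension $\dim H$ on which the limit is an affine isomorphism. Brouwer's theorem gives neighborhoods $U\ni z$ and $U'\ni z'$ such that, for all large $L$, every point of $LU$ can be steered to every point of $LU'$.

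The set $\mathcal D=\{z:1\le|z|\le2,\ \delta(z)\ge\epsilon|z|\}$ is compact. By Condition 3, finitely many such products $U\times U'$ cover $\mathcal D\times\mathcal D$. Thus all points of $L\mathcal D$ are mutually reachable for large $L$. The sets $2^kL\mathcal D$ overlap consecutively and cover $\Omega_L$. Together with Step 2, this proves the theorem. ∎

Only Condition 1 involves the regularizers. We now verify it.

**Lemma 2.** Fix regularizers satisfying Assumption 1. If $m\ge40\min\{N,n\}$, a Gaussian game satisfies Condition 1 almost surely.

*Proof.* *Step 1: Reduction to a rank condition.* Let $Z$ be the closure in $\overline H$ of an attainable set. It is forward invariant. Choose a minimal face $I$ with $\mathcal Z=Z\cap H_I\neq\emptyset$. Then $\mathcal Z$ is compact. If $I$ is a single profile, the depth is unbounded, as required.

Suppose instead that $D=\dim H_I>0$. Let $f_1,\dots,f_m$ be the fields of $\Sigma_I$ for the pure actions, and suppose they are bracket generating on $\mathcal Z$. By Proposition 1, $\mathcal Z$ is the closure of its interior. Block $i$ of $f_c$ does not depend on $z_i$, so its flow preserves volume. The flow maps $\mathcal Z$ onto a closed subset of equal volume, which must then be all of $\mathcal Z$. Thus $\mathcal Z$ is also backward invariant, and it is open by Proposition 1. This is impossible for a nonempty compact subset of $H_I$.

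It remains to show that, almost surely, the fields are bracket generating on every compact forward invariant subset of $H_I$.

*Step 2: Derivatives along one trajectory.* Ignore learners with $|I_i|=1$. If only one learner remains, $f_1$ is a nonzero constant and there is no such subset. Otherwise put $\xi_i=\bigotimes_{j\ne i}x_j$, where $x=Q_I(z)$ is restricted to its support. Let $\mathcal V$ be the space of fields with blocks $G_i\xi_i$, where $G_i$ is any linear map into the $i$th block of $H_I$. The $f_c$ are independent and have densities on $\mathcal V$. Put
$$
\kappa=\frac{D}{6\min\{N,n\}},\qquad q=12\min\{N,n\}+1,
$$
so that $q\kappa>2D$ and $3q\le m$.

Call a set of pairs $(z,f)$ *exceptional* if it is covered by countably many sets $\{\Phi=0,\ \operatorname{rank}\partial_f\Phi\ge\kappa\}$ with $\Phi$ smooth. Almost surely, there is no $z$ for which all of $(z,f_1),\dots,(z,f_q)$ lie in a given exceptional set. Indeed, such tuples lie in countably many submanifolds of codimension greater than $D$, whose projections to $\mathcal V^q$ are null.

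Use superscripts for time derivatives at zero along the trajectory of $f$ from $z$. Let $\rho_i(z,f)=\dim\operatorname{span}\{\xi_i^{(k)}:k\ge0\}$. Call $k$ *new for $i$* if $\xi_i^{(k)}$ is outside the span of the lower derivatives. For such $k$, let $\phi_{ik}$ be a functional that equals one on $\xi_i^{(k)}$ and zero on the lower derivatives. Since $z_i^{(l+1)}=G_i\xi_i^{(l)}$,
$$
\text{adding } v\,\phi_{ik}\text{ to }G_i\text{ fixes }z^{(0)},\dots,z^{(k)}\text{ and adds }v\text{ to }z_i^{(k+1)}. \tag{2}
$$

*Case $n\le N$.* Split the learners into two nonempty groups, each of total dimension at least $D/(3n)=2\kappa$. Any split works if $D<3n$, and a greedy balanced split works otherwise. Let $k$ be least such that $x_T^{(1)},\dots,x_T^{(k)}$ are dependent for one of the groups $T$.

For each $i$, the constant $1$ and the strategies of the group not containing $i$ are linear functions of $\xi_i$. Hence $0,\dots,k-1$ are new for $i$, and $\rho_i\ge k$. By (2), we can change $z^{(k)}$, and therefore $x^{(k)}$, arbitrarily while fixing the lower derivatives. So $\Phi=x_T^{(1)}\wedge\dots\wedge x_T^{(k)}$ vanishes and has rank at least $2\kappa-k+1$ in $f$. The pairs with $\min_i\rho_i<\kappa$ are therefore exceptional.

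*Case $N<n$.* Let learner 1 have the block of largest dimension, $D_1\ge D/N\ge2\kappa$. Suppose the forward trajectory is bounded. A limit of time averages of $\xi_1$ is then a probability vector in $\ker G_1$. By analyticity, it lies in the span of the derivatives of $\xi_1$. Hence the $\rho_1$ vectors $z_1^{(k+1)}$, with $k$ new for learner 1, are dependent.

Let $\Phi$ be the wedge product of the shortest dependent initial segment of this list. By (2), its rank in $f$ is at least $D_1-\rho_1+1$. The pairs with a bounded forward trajectory and $\rho_1<\kappa$ are therefore exceptional.

Consequently, almost surely, every point $z$ of a compact forward invariant set has some $c\le q$ with $\rho_i(z,f_c)\ge\kappa$. This holds for all $i$ in the first case, and for $i=1$ in the second.

*Step 3: The Lie rank.* Let $p\in H_I$ have $p_i\ne0$, and view $p_i$ as a constant field supported on block $i$. If $k$ is new for $i$, the field $f'=\phi_{ik}(\xi_i)p_i$ belongs to $\mathcal V$. By the Leibniz rule, $\langle p,\operatorname{ad}_f^lf'(z)\rangle$ is zero for $l<k$ and equals $\|p_i\|^2$ for $l=k$. Thus the equations
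$$
\langle p,\operatorname{ad}_f^lf'(z)\rangle=0,\qquad l\ge0,
$$
have rank at least $\rho_i(z,f)$ in $f'$.

When $\rho_i(z,f_c)\ge\kappa$, imposing them with $f=f_c$ on $f_{q+1},\dots,f_{2q}$ gives codimension at least $q\kappa>2D$. The pair $(z,p)$ has only $2D$ coordinates. Almost surely, therefore, every $p$ annihilating $\operatorname{Lie}_z\{f_1,\dots,f_{2q}\}$ has $p_i=0$ for all such $z$ and $i$. This finishes the first case.

In the second case we obtain $p_1=0$ for every annihilator. Hence some iterated brackets $V_l$ of $f_1,\dots,f_{2q}$ have values at $z$ whose first blocks span that block of $H_I$. If $p_i\ne0$ with $i\ne1$, the equations $\langle p,[V_l,f'](z)\rangle=0$ have rank at least $D_1$ in $f'$. To see this, take $f'=\psi(x_1)p_i$ with $\psi$ affine and zero at the current $x_1$. The same dimension count with $f_{2q+1},\dots,f_{3q}$ excludes every nonzero annihilator. There are finitely many faces, so the lemma follows. ∎

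### B. Using a Subgame as an Input

**Definition 1 (Communicating Set).** A nonempty set $S$ of profiles *communicates* in a face $J$ if there is $K$ such that any $\zeta,\zeta'\in\bigcup_{s\in S}O^J_s$ are joined by a full-rank regular path in $J$ of duration at most $K(|\zeta|+|\zeta'|)$. We write $\mathcal C(S)\subset H_J^\perp$ for the closed convex cone generated by the yields of closed regular paths based in these chambers.

**Remark 1.** The duration bound is automatic if, at each $s\in S$, one velocity in $P_JA(s)\mathbb R^m_+$ increases all positive finite gaps and another decreases them all. Indeed, scale so that $|\zeta|+|\zeta'|=1$. Follow the first velocity forward from $\zeta$ and the second backward from $\zeta'$ for unit time. Both results lie in a fixed compact subset of the chambers, where (P3) gives a uniform bound.

The next lemma shows that short loops in $J$ let the remaining coordinates move with any velocity in $\mathcal C(S)$.

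**Lemma 3.** Let $J\subset I$, let $S$ communicate in $J$, and suppose $P_I\mathcal C(S)=H_{I/J}$. Let $\eta>0$ and $v\in\mathcal C(S)$, and suppose $w$ and $w'=w+P_Iv$ lie in $O^I_J$. Then any $z,z'\in\bigcup_{s\in S}O^I_s$ sufficiently close to $w,w'$ are joined by a full-rank regular path in $I$. Its running yield stays within $\eta$ of the segment $[0,v]$ and ends within $\eta$ of $v$.

*Proof.* A dense convex subset of $H_{I/J}$ is the whole space. We can therefore choose finitely many closed paths, with base points $\zeta_l$ and yields $v_l$, and numbers $\alpha_l>0$, such that:

- the vectors $P_Iv_l$ span $H_{I/J}$;
- $\tilde v=\sum_l\alpha_lv_l$ is as close to $v$ as we wish, and $P_I\tilde v=P_Iv$.

Fix $\zeta$ in a chamber of $S$ in $J$. By (P3), for $\theta_l$ near one there are paths from $\zeta$ to $\theta_l\zeta_l$ and back whose total yield $b_l(\theta_l)$ is affine in $\theta_l$. Between them, insert $q_l=\lfloor\alpha_l/(k\epsilon)\rfloor$ copies of the $l$th closed path scaled by $\theta_l$. Concatenate over $l$, repeat the resulting round $k$ times, and scale by $\epsilon$. We obtain a closed path at $\epsilon\zeta$ with yield
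$$
k\epsilon\sum_l\bigl(q_l\theta_lv_l+b_l(\theta_l)\bigr)\longrightarrow\sum_l\alpha_l\theta_lv_l\qquad(\epsilon\to0). \tag{3}
$$
Each round lasts $O(1/k)$. For fixed large $k$, small $\epsilon$ and $\theta$ near $\mathbf 1$, the running yield therefore stays close to $[0,v]$.

Precede this path by one from $P_Jz$ to $\epsilon\zeta$, and follow it by a full-rank path to $P_Jz'$. Since $P_Jw=P_Jw'=0$, these two paths can be chosen with durations tending to zero as $z\to w$, $z'\to w'$ and $\epsilon\to0$. The segment $[w,w']$ is compact in $O^I_J$, so the whole path lifts to $I$ from $z$.

The lift misses $z'$ by a vector in $H_{I/J}$, which tends to zero at $\theta=\mathbf 1$. After projection by $P_I$, the affine maps in (3) converge to a map onto $H_{I/J}$. A small change of $\theta$ therefore removes the error. Varying $\theta$ supplies all endpoint directions in $H_{I/J}$, and the variations of the last leg project onto $H_J$. Hence the path has full rank. ∎

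### C. The Few-Learner Case

**Theorem 3.** There is an absolute constant $C_1$ such that, if $m\ge C_1N\log^2(Nn)$, a Gaussian game satisfies Conditions 2 and 3 for both $A$ and $-A$ with probability at least $1-e^{-m/200}$.

We will enlarge a controllable subgame by repeatedly doubling its action sets.

**Definition 2.** Let $J\subset I$. A convex cone $\mathcal K\subset H_J^\perp$ *opens $J$ to $I$* if, for every $w\in H_{I/J}$, it contains a vector $v$ with $P_Iv=w$ and $v_{ia}<v_{ib}$ for all $i$, $a\notin I_i$ and $b\in J_i$.

Such a cone moves the gaps in $I\setminus J$ freely while increasing those outside $I$. This is a form of the neighborliness of random polytopes [20].

If $\mathcal K$ does not open $J$ to $I$, then there is
$$
0\neq\lambda\in H\cap H_J^\perp,\qquad\lambda\le0\text{ outside }I,\qquad\langle\lambda,v\rangle\le0\ \text{ for all }v\in\mathcal K. \tag{4}
$$
Indeed, let $\mathcal N$ be the cone of nonnegative vectors supported outside $I$. If no such $\lambda$ exists, separation gives $P_H(\mathcal K+\mathcal N)=H\cap H_J^\perp$. Representing $P_H(w-\tau\mathbf 1_{\text{outside }I})$ for large $\tau$ then produces the required $v$.

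Any $\lambda\in H$ that is nonpositive outside $I$ has blocks summing to zero, so it satisfies
$$
\|\lambda\|_1\le2\Bigl(\sum_i|I_i|\Bigr)^{1/2}\|\lambda\|. \tag{5}
$$

*Proof of Theorem 3.* *Step 1: Edges.* By (5), the unit vectors arising in (4) for one-dimensional $I$ lie in a set of width $O(\sqrt{N\log(Nn)})$. Apply Lemma 1 at each profile. Except with probability $2n^Ne^{-m/60}$, both cones $\pm A(s)\mathbb R^m_+$ open $\{s\}$ to every one-dimensional face containing $s$, for every $s$.

On this event, every chamber has a velocity increasing all positive gaps and one decreasing them all. This gives Condition 2 and the hypothesis of Remark 1 in every face.

We can also shrink any chosen positive gap while increasing the others, and then cross its wall using a pure action that decreases it. Thus, in every face, $R(z)$ meets every chamber.

*Step 2: A hierarchy of subgames.* Split $[n]$ into two nearly equal parts, and continue recursively down to singletons. Call the resulting $2n-1$ sets *nodes*. The parent $B^+$ of a node $B$ has at most $3|B|$ elements, and a chain contains at most $\log_2n+2$ nodes. We also write $B$ for the face $B^N$.

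Put $A_a=A(a,\dots,a)$. These matrices are independent because $N\ge2$. Define
$$
\mathcal K_B=\Bigl\{\sum_{a\in B}A_a\mu_a:\ \mu_a\ge0,\ \ P_{F^+}\sum_{a\in F}A_a\mu_a=0\ \text{ for all nodes }F\subsetneq B\Bigr\}\subset H_B^\perp .
$$
We claim that, for each nonroot node, $\mathcal K_B$ opens $B$ to $B^+$ except with probability $e^{-m/60}$.

If it does not, take $\lambda_B$ from (4). Farkas' lemma gives $\lambda_F\in H_{F^+}$ for $F\subsetneq B$ such that
$$
A_a^\top p_a\le0\quad(a\in B),\qquad p_a=\sum_{F:\ a\in F\subset B}\lambda_F .
$$
Working downward, move the $H_F$-component of each $\lambda_F$ to both children of $F$. This leaves every $p_a$ unchanged and gives $\lambda_F\perp H_F$. The terms of $p_a$ are now orthogonal. In particular $p_a\neq0$, and we normalize so that $\sum_a\|p_a\|=1$. Cauchy–Schwarz gives
$$
\sum_F|F|\,\|\lambda_F\|=\sum_a\sum_{F\ni a}\|\lambda_F\|\le\sqrt{\log_2n+2}.
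$$
By (5), $\|\lambda_F\|_1\le2\sqrt{3N|F|}\,\|\lambda_F\|$. With $\Gamma=\max_F|F|^{-1/2}\|\sum_{a\in F}g_a\|_\infty$, we obtain
$$
\sum_a\langle g_a,p_a\rangle\le\Gamma\sum_F\sqrt{|F|}\,\|\lambda_F\|_1\le2\Gamma\sqrt{3N(\log_2n+2)}.
$$
The set of all families of this form has width $O(\sqrt N\log(Nn))$, so Lemma 1 proves the claim.

For large $C_1$, the events of Steps 1 and 2 hold for both $A$ and $-A$ except with probability $2(n^N+2n)e^{-m/60}\le e^{-m/200}$.

*Step 3: Induction over the hierarchy.* We show that the set of all profiles of $B$ communicates in $B$, and that $\mathcal K_B\subset\mathcal C(B)$. Both statements are immediate for a singleton. Assume them for all nodes properly contained in $B$. Fix a chain $B_0\subset\dots\subset B_r=B$, where $B_0$ is a singleton and $B_{l+1}=B_l^+$.

Let $z\in H_B$ be regular. We show that $\overline{R(z)}$ meets $O^B_{B_l}$ for each $l<r$. For $l=0$ this is Step 1.

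Suppose $\overline{R(z)}$ contains $w\in O^B_{B_l}$, and put $I=B_{l+1}$. Choose $v\in\mathcal K_{B_l}$ as in Definition 2 with $P_Iv=-P_Iw$. Then $w+\theta P_Bv$ lies in $O^B_{B_l}$ for $0\le\theta<1$, and in $O^B_I$ for $\theta=1$. For $\theta<1$, apply Lemma 3 in $I$ with $J=B_l$, the point $P_Iw$ and the vector $\theta v$. The resulting paths lift to $B$, because their running yields stay near $[0,\theta v]$, along which the gaps outside $I$ increase. Hence $w+\theta P_Bv\in\overline{R(z)}$. Letting $\theta\to1$ gives a point of $\overline{R(z)}\cap O^B_I$.

The same argument for $-A$ shows that any regular $z'\in H_B$ can be reached from states arbitrarily close to some point of $O^B_{B_{r-1}}$. Lemma 3, with $J=B_{r-1}$ and $I=B$, now joins $z$ to $z'$ with full rank. Remark 1 gives the duration bound.

Finally, an element of $\mathcal K_B$ is a sum of two vectors $v\in\mathcal K_F$, one for each child $F$ of $B$, each with $P_Bv=0$. Lemma 3, with $w=w'$ and $z=z'$, gives closed paths in $B$ with yields arbitrarily close to $v$. Thus $\mathcal K_B\subset\mathcal C(B)$, which completes the induction. At the root we obtain Condition 3. ∎

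### D. The Many-Learner Case

**Theorem 4.** There are absolute constants $N_0$ and $C_2$ such that, if $N\ge\max\{N_0,n\}$ and $m\ge C_2n\log^2(Nn)$, a Gaussian game satisfies Conditions 2 and 3 for both $A$ and $-A$ with probability at least $1-e^{-m/200}$.

Here $m$ may be too small for a union bound over all profiles. We show instead that the unfavorable profiles form small clusters, and that no small cluster can confine the learners.

**Definition 3 (Trap).** A nonempty connected set $V$ of profiles is a *trap* if, for every $c\in[m]$, there is a probability distribution on $V$ with the following property. Every learner whose action is constant on $V$ plays a best reply to that distribution when the controller plays $c$.

**Lemma 4.** If $m\ge2n$, a Gaussian game almost surely satisfies Condition 2. Moreover, almost surely, for every regular $z\in H$ the profiles whose chambers meet $R(z)$ form a trap.

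*Proof.* *Step 1: For a fixed word in any face, almost every initial state has a regular path.* By (P1) and (P2), the endpoint map is injective and preserves volume on its domain. It is therefore enough to treat one action played for a fixed time.

Consider the initial states whose paths, after finitely many simple crossings, meet a multiple tie or end at a tie. They lie in countably many proper affine subspaces.

It remains to exclude infinitely many crossings. For $z$ in a ball, map $(z,l)$ to the place and time of the $l$th crossing. This map is injective, since the path can be traced backward. By (P2), its Jacobian is the normal speed at the wall, which is bounded below. Its range has finite measure. Hence the number of crossings is integrable in $z$, and it is finite almost everywhere.

*Step 2: A rank estimate.* Fix a face $I$. Call an itinerary *rich* if it uses all $m$ actions during each visit to a chamber. Any regular path can be made rich by inserting short pieces. Let $T$ be the set of learners that change action in a rich itinerary. We claim that, almost surely,
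$$
\pi_{T'}E=\pi_{T'}H_I\qquad\text{whenever }T'\supset T\text{ and }|T'\setminus T|\le2. \tag{6}
$$
There are countably many itineraries, so fix one and construct $E$ by the rule in (P3).

In the first chamber, (6) holds because $m\ge2n$. A crossing by a learner in $T'$ induces an invertible shear on $\pi_{T'}H_I$. So only the first crossing by a new learner $i$ needs attention.

Let $T$ now be the set of learners that crossed earlier, and take distinct $j,j'\notin T\cup\{i\}$. After the shear, $E$ projects onto the blocks $T\cup\{i,j\}$. The quotient of the blocks $T\cup\{i,j,j'\}$ by the projection of $E$ is therefore spanned by block $j'$, and it has dimension less than $n$.

In the new chamber, consider the $m-1$ controller actions other than the one used at the crossing. Learner $i$ is playing an action it has not played before. Hence the $j'$-blocks of their velocities are independent of $E$ and of their other blocks. These velocities almost surely span the quotient, which proves (6).

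*Step 3: Following an arbitrary word.* Let $T(z)$ be the set of learners that change action on some regular path from $z$. This set can only shrink along paths. Given $z$, choose $z_1\in R(z)$ with $T=T(z_1)$ minimal. By concatenation, every point of $R(z_1)$ has a rich path on which all learners in $T$ change action.

Take such a path from $z_1$ and vary its durations slightly. The endpoints form a bounded, relatively open subset $\mathcal E$ of an affine space whose direction satisfies (6). We claim that, for each word, almost every point of $\mathcal E$ has a regular path.

For $T'\supset T$, let $I(T')$ be the face obtained by freezing the learners outside $T'$ at their current actions. By (6) and Step 1, almost every point of $\mathcal E$ projects to a state with a regular path in each $I(T')$ with $|T'\setminus T|\le2$.

Run the word from such a point with the learners outside $T$ frozen. Suppose one of those learners develops a tie for the top score, and consider the first time this happens. Regularity in the faces $I(T')$ shows that this is a simple tie, that no other learner has a tie then, and that the time is neither a switching time nor the final time. Continuing briefly gives a regular path on which a learner outside $T$ changes action. This contradiction proves the claim.

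*Step 4: Traps.* Take $I$ to be the full face. The set $V$ of profiles whose chambers meet $R(z)$ is connected. By Step 3, there are regular paths from $\mathcal E$ that use only the action $c$ and have arbitrarily long duration. A learner whose action is constant on $V$ keeps that action on top, so its regret along these paths is bounded. Any limit of their occupation frequencies is the required distribution.

*Step 5: Unbounded size.* We prove Condition 2 by induction on $\dim H_I>0$. We first show that $R(z)$ is unbounded.

If $T=\emptyset$, Step 3 gives arbitrarily long straight paths. If $T\ne\emptyset$ and $I(T)\ne I$, the induction hypothesis gives a word reaching any prescribed size in $I(T)$ from the projection of a point of $\mathcal E$. By (P2) and Step 3, the same word works in $I$ from almost every nearby point of $\mathcal E$.

Suppose finally that $I(T)=I$ and that $R(z)$ is bounded. By (6), every point of $R(z_1)$ has a full-rank path. The interior $\Omega$ of $R(z_1)$ is therefore nonempty. It has finite volume and is forward invariant under regular paths.

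Take a full-rank path starting in $\Omega$, and let $\varphi$ be the endpoint map of its word. Choose neighborhoods $U\subset\Omega$ and $U'\supset\varphi(U)$ of its endpoints as in (P3). By Step 1 and Poincaré recurrence, some $\zeta\in U$ has $\varphi^k(\zeta)\in U$ for some $k\ge1$. Thus $\zeta'=\varphi(\zeta)$ reaches all of $U'$, and in particular it reaches $\theta\zeta'$ for some $\theta>1$. By scaling, it reaches $\theta^l\zeta'$ for every $l$. This contradicts boundedness.

*Step 6: Unbounded depth.* There is $K$ such that every regular $\zeta$ with $|\zeta|\ge K\delta(\zeta)$ can at least double its depth within time $K\delta(\zeta)$. Otherwise, counterexamples normalized to depth one accumulate in $\overline H$ at a regular state of a proper subface of positive dimension. The induction hypothesis gives a path there that at least triples the depth, and (P2) and (P5) give a contradiction.

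Start from a state of size $\sigma$, and double repeatedly while the depth is at most $\epsilon\sigma$. The total time is at most $2K\epsilon\sigma$. For a small fixed $\epsilon$, the size therefore stays above $\sigma/2\ge K\epsilon\sigma$, so each doubling is available. We end at depth greater than $\epsilon\sigma$. By Step 5, $\sigma$ can be arbitrarily large. ∎

For the rest of this subsection, assume the hypotheses of Theorem 4 and put
$$
\ell=\lceil4\log_2N\rceil,\qquad M=\lceil N/(20\log_2N)\rceil .
$$
For large $N_0$ we have $(\ell+1)M<N/2$. A *cube* is a face in which $\ell$ learners have two actions and all others have one.

**Definition 4.**

- A profile $s$ is *good* if $\pi_TP_HA(s)\mathbb R^m_+=\pi_TH$ for every set $T$ of at most $2\ell$ learners. Otherwise it is *bad*.
- A set $S$ of profiles in a cube $J$ is *spanning* if
$$
\sum_{s\in S}\{P_HA(s)\mu:\ \mu\ge0,\ P_JA(s)\mu=0\}=H\cap H_J^\perp .
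$$
- A good profile is *excellent* if, in every cube containing it, its connected component among the good profiles of that cube is spanning.

These notions are unchanged when $A$ is replaced by $-A$.

**Lemma 5.** Almost surely, for every excellent $s$, any two states of $O_s$ are joined by a full-rank regular path.

*Proof.* At a good profile, every displacement in $\pi_TH$ with $|T|\le2\ell$ is produced by a strictly positive $\mu$: start with $\mathbf 1$ and add a nonnegative correction. In this proof, "gaps" means those of the actions $a\ne s_i$. Their rates of change are linear forms in $\mu$, and almost surely any collection of at most $m$ of these forms is independent.

*Step 1: Approaching a cube.* Let $z\in O_s$, and let $Z$ be the closure of $R(z)\cap O_s$. Suppose $w\in Z$ has exactly $k<\ell$ vanishing gaps, belonging to distinct learners that form a set $T$. This holds for $w=z$ and $k=0$.

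Choose $\mu>0$ that fixes all gaps of the learners in $T$ and decreases some other gap. Move from $w$ in this direction until a new gap vanishes. Since $m\ge\ell n+2$, independence of the forms lets us perturb $\mu$, still fixing the gaps of $T$, so that exactly one gap vanishes first.

Points of $R(z)\cap O_s$ near $w$ can follow this segment almost to its end. Hence its endpoint lies in $Z$. After $\ell$ such steps, $Z$ meets $O_J$ for some cube $J\ni s$.

*Step 2: Moving along a cube.* Let $S$ be the component of $s$ among the good profiles of $J$. By goodness and (P4), any two states in one of its chambers in $J$ are joined with full rank. We pass to an adjacent chamber of $S$ by approaching the common wall and using a pure action that crosses it. By Remark 1, $S$ communicates in $J$.

By (P4), $\mathcal C(S)$ contains every $A(s')\mu$ with $s'\in S$, $\mu\ge0$ and $P_JA(s')\mu=0$. Since $S$ is spanning, Lemma 3 applies with $I$ the full face. In particular, $Z\supset O_J$.

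*Step 3: Changing cubes.* Let $z'\in O_s$. By Step 1 for $-A$, it is reached from states of $O_s$ arbitrarily close to a point of $O_{J'}$, for some cube $J'\ni s$.

Let $T$ consist of the at most $2\ell$ learners with two actions in $J$ or $J'$. Take $w\in O_J$ whose nonzero gaps equal one for the learners in $T$ and are very large for the others. Goodness gives $\mu>0$ with $w'=w+P_HA(s)\mu\in O_{J'}$.

From states of $O_s$ near $w$, small perturbations of $\mu$ lead to states of $O_s$ near $w'$. These segments stay in $O_s$ by convexity, so $w'\in Z$. Lemma 3 in the cube $J'$, justified as in Step 2, completes a full-rank path to $z'$. ∎

**Lemma 6.** With probability at least $1-e^{-m/200}$, the excellent profiles form a connected set that meets every trap of $A$ and every trap of $-A$.

*Proof.* *Step 1: Local estimates.* At a bad profile $s$, some unit vector $p$ with at most $2\ell n$ nonzero entries satisfies $A(s)^\top p\le0$. The set of such vectors has width $O(\sqrt{\ell n\log(Nn)})$. By Lemma 1, each profile is bad with probability at most $e^{-m/60}$.

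In each cube $J$, fix $N$ disjoint *groups* of $Nn$ profiles from one parity class. This is possible because $2^{\ell-1}\ge N^3$. If a group is not spanning, separation and Farkas' lemma give $0\neq\lambda\in H\cap H_J^\perp$ and $\nu_s\in H_J$ with $A(s)^\top(\lambda+\nu_s)\le0$ for all $s$ in the group.

After normalization, $\|\lambda\|\le1/(Nn)$ and $\sum_s\|\nu_s\|\le1$. The width is therefore at most $1+O(\sqrt{\ell\log(Nn)})$. So the groups of a cube fail to span independently, each with probability at most $e^{-m/60}$.

*Step 2: Four global events.* Call a set *linked* if it is connected when steps of distance at most two are allowed. For large $N_0$ and $C_2$, each of the following statements fails with probability at most $e^{-m/120}$.

- **(a)** In every linked set of at least $M$ profiles, fewer than half are bad.
- **(b)** Every cube has fewer than $M$ bad profiles.
- **(c)** Every cube has more than $N/2$ spanning groups.
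- **(d)** Every trap of $A$ or $-A$ has at least $M$ profiles.

We use that a graph of maximum degree $\Delta$ has at most $(e\Delta)^k$ connected $k$-sets containing a given vertex.

For (a), any $k/2$ bad profiles include $\lceil k/(2n)\rceil$ pairwise nonadjacent ones, as one sees by classifying profiles by their coordinate sum modulo $n$. The failure probability is at most
$$
\sum_{k\ge M}n^N(2eN^4)^ke^{-m\lceil k/(2n)\rceil/60}
\le e^{-m/120}\,n^N\sum_{k\ge M}\bigl(2eN^4e^{-m/(240n)}\bigr)^k .
$$
This is at most $e^{-m/120}$, because $m/n\ge C_2\log^2N$ and $M\log^2N$ has order $N\log N$.

There are at most $n^{2N}$ cubes, and each is bipartite. The failure probabilities of (b) and (c) are thus at most $n^{2N}2^{\ell M}e^{-mM/120}$ and $n^{2N}2^Ne^{-mN/120}$.

For (d), fix a connected $V$ with $|V|<M$. At least $N-M$ learners have a constant action on $V$. For each such $j$, fix another action $a_j$. The vectors
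$$
\bigl(r_j((a_j,s_{-j}),c)-r_j(s,c)\bigr)_{s\in V}
$$
are centered isotropic Gaussian vectors, independent over $j$ and $c$. If $V$ is a trap of $A$ or $-A$, then for each $c$ they lie in a half-space through the origin. By Proposition 2, this has probability at most $(2^{1-N+M}N^M)^m\le2^{-mN/2}$. There are only $e^{O(N\log N)}$ choices of $V$.

Assume (a)–(d) from now on.

*Step 3: Linked sets of nonexcellent profiles have fewer than $M$ elements.* In a cube, call a component of good profiles *small* if it has at most $2^{\ell-1}$ elements. By the edge isoperimetric inequality, a small component has at least as many outgoing edges as elements. These edges end at bad profiles. By (b), the small components have at most $\ell M$ elements in total.

The one remaining component therefore misses fewer than $N/2$ profiles of the cube. By (c), it contains a spanning group, so it is spanning. Thus a good nonexcellent profile $s$ lies in a small component of some cube. Let $X_s$ be that component together with its neighbors in the cube. For bad $s$, put $X_s=\{s\}$.

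Suppose there is a linked set of $M$ nonexcellent profiles, and let $X$ be the union of their sets $X_s$. Then $X$ is linked and $M\le|X|\le N^2$. Each good element of $X$ has neighbors in $X$ in at least $\ell$ different coordinates. For $\mathsf X$ uniform on $X$, the chain rule for entropy (Han's inequality [19, Ch. 4]) gives
$$
\ell\,\frac{\#\{s\in X:\ s\text{ good}\}}{|X|}\le\sum_i\mathrm H(\mathsf X_i\mid\mathsf X_{-i})\le\log_2|X|\le\frac\ell2 .
$$
At least half of $X$ is then bad, contradicting (a). This proves the claim of this step. By (d), every trap now contains an excellent profile.

*Step 4: Connectedness.* We use the cycle-space argument of Timár [21]. Suppose the nonexcellent profiles separate two excellent profiles $s$ and $s'$. Let $W$ be a minimal subset of them that does so. The two profiles lie in a common $N$-dimensional binary hypercube, which is $N$-connected. Hence $|W|\ge N>M$. By Step 3, $W$ splits into nonempty sets $W_1$ and $W_2$ at distance at least three.

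Let $U$ be the component of $s$ in the complement of $W$, and mark the edges between $U$ and $W_1$. A cycle avoiding $W_1$ has no marked edges. In a cycle avoiding $W_2$, the marked edges are exactly those with one end in $U$, so their number is even.

Every triangle or 4-cycle avoids $W_1$ or $W_2$, and these cycles generate the cycle space of $[n]^N$. Hence every closed walk has an even number of marked edges. By minimality, there is a path from $s$ to $s'$ avoiding $W_1$, and another avoiding $W_2$. The first has no marked edges and the second has an odd number, a contradiction. ∎

*Proof of Theorem 4.* Lemma 4 gives Condition 2 for $A$ and $-A$. By Lemmas 4 and 6, every regular state reaches the chamber of an excellent profile. By time reversal, every regular state is also reached from such a chamber.

Lemma 5 joins any two states within one of these chambers with full rank. It also lets us approach the wall to an adjacent chamber, which some pure action crosses by goodness. Since the excellent profiles are connected, Condition 3 follows. ∎

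*Proof of Theorem 1.* Take $C_0\ge\max\{40,\,N_0C_1,\,C_2\}$. Lemma 2 gives Condition 1 for $A$ and $-A$ almost surely. If $N\ge\max\{N_0,n\}$, Theorem 4 gives Conditions 2 and 3 with the stated probability. Otherwise $N\le N_0\min\{N,n\}$, and Theorem 3 gives them. Theorem 2 and the diffeomorphism between $H$ and the fully mixed profiles complete the proof. ∎

## VII. Examples

### A. Two Players Versus Three

Give every player $n$ actions, independent standard Gaussian payoffs, and a fixed regularizer satisfying Assumption 1.

With two players, [1, Theorem 1] says that a player can steer the other exactly when $n$ Gaussian vectors positively span $\mathbb R^{n-1}$. By Proposition 2, this has probability $2^{1-n}$. If the controller has $m$ actions instead, the same formula puts the threshold at $m\sim2n$.

With three players and large $n$, Theorem 1 shows that each of them can steer the other two with probability at least $1-3e^{-n/200}$. A fixed set of $O(\log^2n)$ of its actions already suffices with probability tending to one.

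### B. A Population of Binary Learners

Let $N$ learners with two actions follow the replicator dynamics in a Gaussian game, and let $m=\lceil2C_0\log^2(2N)\rceil$. By Theorem 1, the system is controllable on $(0,1)^N$ with probability tending to one.

For large $N$ we have $m\le N$, so $P_HA(s)$ is almost surely injective. There is then no uniformly neutralizing strategy, and the first sufficient condition of [1] does not apply.

### C. A Non-Steep Regularizer

Steepness cannot simply be dropped if, as in [1], trajectories must stay fully mixed. Take $n=2$, $h_i(x_i)=\frac12\|x_i\|^2$ and $m\le N/3$ in a Gaussian game.

As $x$ approaches the profile $(1,\dots,1)$, the velocity $\dot x_{i2}$ tends to $\langle b_i,u\rangle$, where the $b_i\in\mathbb R^m$ are independent centered isotropic Gaussian vectors. By Proposition 2, they positively span $\mathbb R^m$ with probability tending to one as $N\to\infty$. We can then choose $\lambda_i>0$ with $\sum_i\lambda_ib_i=-\mathbf 1$.

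Near that profile, $\sum_i\lambda_ix_{i2}$ decreases under every control. Fully mixed trajectories cannot leave its small sublevel sets, so the system is not controllable.

## VIII. Conclusion and Further Discussions

In Gaussian games with at least two learners and steep analytic regularizers, global steerability requires neither neutralization nor periodicity. A controller with $C_0\min\{N,n\}\log^2(Nn)$ actions or more achieves it with high probability, because the part of the game already under control supplies the inputs needed for the rest.

The result concerns reachability in a known game. It gives neither a quantitative bound on the steering time nor an efficient way to compute the control. We also do not know whether the logarithmic factors or the factor $\min\{N,n\}$ are necessary. In particular, it remains open whether two controller actions suffice in a large Gaussian game.
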